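# Clustering of high-dimensional longitudinal data without normality via anchor effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of linear mixed-effects models (LMM) rely on Gaussian random effects, and they can create spurious clusters when this assumption fails. We show that cluster-specific sparsity can replace normality. Call a covariate an *anchor* for two clusters if its effect is nonrandom in both and differs between them. Suppose that there are at most $G$ clusters, with proportions bounded below, and that every pair has an unknown anchor. Suppose also that the covariates are bounded, are independent of the labels, random effects and errors, and can each follow $2G+1$ separated trajectories. Then the clusters are identified for all nonatomic random effects and all errors with $4G$ moments, whereas $2G$ trajectories do not suffice.

Fix $G$ and the number of visits, and let $k$ of $p$ covariates be active, with effect sizes and gaps at least $\delta$. A polynomial-time algorithm recovers the number of clusters and their fixed and random effects from $\delta^{-4}\log p+\delta^{-4G}$ subjects, up to a factor polynomial in $k$. This order is necessary even for Gaussian data.

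Under exponential tails, and given the nonrandom coefficients, the law of the unlabeled data determines that of the labeled data in total variation with only a logarithmic loss. For fixed $k$ and $\delta$, with $\log p=o(n)$ and Gaussian measurement error, this gives membership probabilities at rate $n^{-1/2}$ up to logarithms. If a pair of clusters has no anchor, the worst-case rate for their proportions is logarithmic at best.

**KEYWORDS**
distribution-free clustering, linear mixed-effects models, minimax sample size, nonparametric mixtures, simultaneous effects selection

## 1 | INTRODUCTION

Subjects in a longitudinal study often respond to the same covariates in different ways. A mixture of LMM describes this heterogeneity at two levels, with a few clusters and with continuous random effects inside each cluster (Verbeke and Lesaffre, 1996). The boundary between the levels is drawn by assuming that the random effects are Gaussian. Bauer and Curran (2003) showed that a single nonnormal population is then readily reported as several clusters. Simply dropping normality does not help, since any mixture can be rewritten as one cluster with nonnormal random effects.

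In this paper, we draw the boundary with sparsity. The idea is prompted by Yang and Wu (2023), who, following Du *et al.* (2013), let each cluster select its own fixed and random effects. They allow exponentially many candidates, but their theorems concern a single Gaussian LMM and leave recovery of the clusters open. In the model they fit to the Trial of Activity in Adolescent Girls (TAAG), self-management strategy has no random effect, and its coefficients in the three clusters are 0.14, 0.82 and 0.07. We call such a covariate an anchor. The question is whether anchors alone, without being known in advance, are enough to count the clusters, select their effects and assign the subjects.

The closest work concerns mixtures of regressions with unspecified errors. Hunter and Young (2012) and Ma *et al.* (2021) prove identifiability with continuous covariates and no random slopes. The latter also obtain root-$n$ estimators when the errors share one shape. Kitamura and Laage (2018) allow nonlinear regression functions, identify the number of components, and give an estimator with a polynomial rate. They need only one covariate to act by translation, so their approach covers a known anchor common to all clusters. Three questions remain:

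1. How can anchors be found when they vary from pair to pair, may be discrete, and lie among exponentially many candidates?
2. How many subjects are needed?
3. How much accuracy is lost because the labels are missing?

The last loss can be severe. Without covariates, even two separated nonparametric components can require superpolynomially many observations (Tai and Aragam, 2023). For other approaches to nonparametric mixtures, through separation or low-dimensional supports, see Aragam *et al.* (2020) and Chakraborty and Nguyen (2026).

We answer these questions for a bounded number of clusters and for bounded covariates that are independent of the latent variables. First, we find the exact number of covariate trajectories that guarantees identification. Second, we determine the sample size needed for selection, up to a factor polynomial in the sparsity, and show that normality does not reduce its order. Third, we prove an inequality that bounds the cost of the missing labels by a logarithmic factor under exponential tails. This is our central result, and it requires neither smoothness nor separation of the cluster distributions. Fourth, we show that polynomial rates are lost when an anchor is missing.

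Section 2 presents the model and its identifiability. Section 3 treats selection and estimation, and Section 4 treats clustering. Section 5 concludes. All proofs are in the Supporting Information.

## 2 | MIXTURE OF LMM WITH UNSPECIFIED DISTRIBUTIONS

### 2.1 | Model and anchors

We observe $n$ independent and identically distributed subjects at $m$ visits, with

$$y_i=X_i\theta_i+\epsilon_i,\qquad y_i\in\mathbb R^m,\quad X_i\in[-1,1]^{m\times p}. \tag{1}$$

Subject $i$ has an unobserved label $\tau_i\in\{1,\dots,G_0\}$, and $(\tau_i,\theta_i,\epsilon_i)$ is independent of $X_i$. We drop the index $i$ and write $\xi=(\theta,\epsilon)$. A *model* $P$ is a joint law for $(\tau,\xi)$. Put

$$\pi_g=P(\tau=g),\qquad \beta_g=E(\theta\mid\tau=g),\qquad D_g=\operatorname{Cov}(\theta\mid\tau=g).$$

Cluster $g$ follows an LMM with fixed effects $\beta_g$ and random effects $\theta-\beta_g$. Its active sets are

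$$\mathcal J_g=\{j:\beta_{gj}\ne0\},\qquad \mathcal K_g=\{j:(D_g)_{jj}>0\}.$$

Let $\mathcal S$ be the union of all these sets. The coefficients of cluster $g$ lie on the *flat*

$$F_g=\{\theta:\theta_j=\beta_{gj}\text{ for all }j\notin\mathcal K_g\}.$$

The error $\epsilon$ may be serially correlated, may have a cluster-specific law and mean, and may depend on $\theta$. Intercepts and common time trends, fixed or random, are therefore absorbed in $\epsilon$.

Let $G$ be a known upper bound on $G_0$. The law of $X$ is unknown and satisfies the following condition for some $c_0\in(0,1]$.

**(A)** There are a known $a\in\mathbb R^m$ with $\|a\|_1=1$ and, for each $j$, probability measures $\nu_{j,0},\dots,\nu_{j,2G}$ on $[-1,1]^m$ with two properties. The conditional law of column $j$ of $X$ given the other columns dominates $c_0\nu_{j,l}$ for each $l$. If $x$ and $x'$ lie in the supports of $\nu_{j,l}$ and $\nu_{j,l'}$ with $l\ne l'$, then $|a^Tx-a^Tx'|\ge c_0$.

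In words, each covariate can follow $2G+1$ separated trajectories whatever the others do. Covariates may be discrete or continuous, and correlated with each other and over time.

For $k\ge2$ and $\delta\in(0,1]$, the conditions on the model are as follows.

**(B1)** $G_0\le G$, $\pi_g\ge c_1$, $|\mathcal S|\le k$, and $E\xi_j^{4G}\le B$ for every coordinate of $\xi$.

**(B2)** Every pair $g\ne h$ has an *anchor*, that is, an index $j\notin\mathcal K_g\cup\mathcal K_h$ with $\beta_{gj}\ne\beta_{hj}$.

**(B3)** For each $j$, any two of $0,\beta_{1j},\dots,\beta_{G_0j}$ are equal or at least $\delta$ apart.

**(B4)** For all $g$, all $r\le G$, all $j_1,\dots,j_r\in\mathcal K_g$ with repetitions allowed, and all real $z_1,\dots,z_r$,

$$E\Big\{\prod_{l=1}^r(\theta_{j_l}-z_l)^2\,\Big|\,\tau=g\Big\}\ge\delta^{2r}.$$

Condition (B2) says that the flats are disjoint. An anchor for one pair may have a random effect in the other clusters.

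Conditions (B3) and (B4) are minimum signal conditions. Suppose that, within its cluster, each random effect gives probability at most $1/(2G)$ to every interval of length $4\delta$. A union bound then gives (B4). So (B4) holds for some $\delta$ whenever the random effects are nonatomic. For Gaussian effects it holds with $\delta$ proportional to the smallest standard deviation.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $G,m,c_0,c_1,B$ and may change from line to line. We assume $p\ge4$ in Sections 3 and 4.

### 2.2 | Identifiability

**Theorem 1** (Identifiability).

*(a) Assume (A). Consider two models with at most $G$ clusters, finite moments of order $4G$, nonatomic random effects, and anchors for all pairs. If they give the same law of $(X,y)$, then after relabeling they have the same $G_0,\pi_g,\beta_g,D_g$ and the same law of $(\tau,X,y)$.*

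*(b) Let $p=1$ and let $x_1,\dots,x_{2G}$ be any trajectories. There are two models with exponential tails that give the same law of $y$ at every $x_l$. One has $G$ clusters with distinct nonrandom slopes. The other has one cluster with a uniformly distributed slope.*

The number $2G+1$ in (A) is therefore exact. A binary covariate measured at three waves has eight possible trajectories, which is enough for three clusters. The proof is in Section S6.

## 3 | SELECTION OF CLUSTERS AND OF THEIR FIXED AND RANDOM EFFECTS

### 3.1 | Algorithm

For a contrast $\tilde a\in\mathbb R^m$ and $u=X^T\tilde a$, model (1) gives

$$E\{(\tilde a^Ty)^r\mid X\}=\sum_{|\alpha|\le r}\frac{r!}{\alpha!\,(r-|\alpha|)!}\,E\{\theta^\alpha(\tilde a^T\epsilon)^{r-|\alpha|}\}\,u^\alpha . \tag{2}$$

Moments of $\xi$ are thus regression coefficients, as in Beran and Hall (1992). We let $\tilde a$ range over the grid

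$$\mathcal A=a+\frac{c_0}{8Gm}\{0,\dots,2G\}^m.$$

Interpolation in $\tilde a$ then separates the mixed moments of $\theta$ and $\epsilon$.

Given $\omega\ge2$ and a sufficiently large constant $C_1$, set

$$\lambda=\omega k^{C_1}\sqrt{\frac{\log p}{n}},\qquad \gamma_n=\frac{\omega k^{C_1}}{\sqrt n},\qquad \delta_n=C_1\gamma_n^{1/(2G)}.$$

None of these values involves $\delta$. An *admissible fit* on a set $T$ of coordinates of $\xi$ is a model for $(\tau,\xi_T)$ with two properties. It satisfies (B1)–(B4) with $\delta_n$ in place of $\delta$, and its moments of $\xi_T$ up to order $2G$ are within $\gamma_n$ of their estimates. We write $\mathbb P_n$ for the sample average.

---

**ALGORITHM 1** Screening and anchor search

1. **Screening.** With $u=X^Ta$, minimize $\sum_\alpha10^{|\alpha|}|q_\alpha|$ over quadratic polynomials $q=\sum_\alpha q_\alpha u^\alpha$, subject to
$$\max_{|\alpha|\le2}\big|\mathbb P_n[u^\alpha\{(a^Ty)^2-q(u)\}]\big|\le\lambda.$$
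Let $\hat{\mathcal S}$ contain each $j$ for which the coefficient of $u_j^2$ exceeds $k^{C_1}\lambda$.

2. **Moments.** Fit (2) by least squares on the covariates in $\hat{\mathcal S}$, for all $r\le2G$ and $\tilde a\in\mathcal A$. Interpolate to estimate the moments of $(\theta_{\hat{\mathcal S}},\epsilon)$ up to order $2G$.

3. **Anchors.** Among the sets $A\subset\hat{\mathcal S}$ with $|A|\le G^2$, find one that carries an admissible fit with the largest number of clusters. Report this number as $\hat G$ and the weights of the fit as $\hat\pi_g$.

4. **Effects.** For all coordinates $j,l$ of $(\theta_{\hat{\mathcal S}},\epsilon)$, find an admissible fit on $A\cup\{j,l\}$. Match its clusters to those of Step 3 by the nearest mean on $A$ in maximum norm. Record the cluster covariances at $(j,l)$ and, when $j=l$, the cluster means. Set the effects outside $\hat{\mathcal S}$ to zero.

Declare failure if $|\hat{\mathcal S}|>k$ or a required fit does not exist.

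---

Step 1 is a weighted Dantzig selector (Candès and Tao, 2007), which is a linear program. Steps 3 and 4 consist of $k^{C}$ semialgebraic feasibility problems, each of a size that depends only on $G$. No starting values are needed.

### 3.2 | Theoretical properties

**Theorem 2** (Selection and rate of convergence). *Assume (A) and (B1)–(B4). There is a constant $C$ such that, if*

$$n\ge\omega^2k^C\big(\delta^{-4}\log p+\delta^{-4G}\big), \tag{3}$$

*then the following hold with probability at least $1-1/\omega$. We have $\hat G=G_0$. After relabeling, the estimated active sets equal $\mathcal J_g$ and $\mathcal K_g$ for every $g$, and*

$$\|\hat\beta_g-\beta_g\|_{\max}+\|\hat D_g-D_g\|_{\max}+\delta\,|\hat\pi_g-\pi_g|\le\frac{\omega k^C\delta^{2-2G}}{\sqrt n}. \tag{4}$$

*The same bound holds for the mean and covariance of $\epsilon$ in each cluster. For fixed $G$ and $m$, the algorithm runs in polynomial time.*

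For fixed $k$ and $\delta$, it suffices that $\log p=o(n)$, and the error bound contains no factor $\log p$.

The proof uses polynomials that vanish on a union of flats. Such polynomials underlie generalized principal component analysis (Vidal *et al.*, 2005) and moment methods for finite mixtures (Lindsay, 1989). Here a product of $G$ squares detects a wrong configuration of flats, and a product over anchors isolates one cluster. See Sections S1–S3.

**Theorem 3** (Optimality). *Let $c_1$ be small enough and $B$ large enough, depending on $G$, and let $X$ have any law on $[-1,1]^{m\times p}$. Suppose that $\delta\le c$ and*

$$n\le c\big(\delta^{-4}\log p+\delta^{-4G}\big).$$

*Then every procedure errs, with probability at least $1/4$, on $G_0$ or on the active sets of some model satisfying (B1)–(B4). This remains true if the random effects are known to be Gaussian and the errors are known to be independent $N(0,I_m)$.*

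For bounded $k$, normality therefore changes the required sample size by at most a constant factor. The first term is the cost of finding the active covariates. The second is the cost of telling $G$ clusters from one random effect. Its proof uses the Gaussian quadrature construction of Wu and Yang (2020); see Section S7.

## 4 | CLUSTERING WITHOUT NORMALITY

### 4.1 | From unlabeled to labeled data

Assigning subjects requires the whole distribution of each cluster. Let $f_g(\cdot\mid X)$ be the subprobability measure $P(\tau=g,\ X\theta+\epsilon\in\cdot)$, or its density when one exists. Write $\|\cdot\|$ for the total variation norm. For two models define

$$\Delta_{\rm obs}=E\Big\|\sum_g\{f_g(\cdot\mid X)-f'_g(\cdot\mid X)\}\Big\|,\qquad \Delta_{\rm lab}=E\sum_g\big\|f_g(\cdot\mid X)-f'_g(\cdot\mid X)\big\|.$$

These are the distances between the laws of $(X,y)$ and between the laws of $(\tau,X,y)$. Clearly $\Delta_{\rm obs}\le\Delta_{\rm lab}$. Anchors nearly reverse this inequality.

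**Theorem 4** (Demixing inequality). *Assume (A). Fix at most $G$ flats whose defining coefficients are bounded by $B$ and satisfy (B2) and (B3). Let $P$ and $P'$ be any two models under which $\theta\in F_\tau$ almost surely, and put*

$$T(R)=\sup_{X\in[-1,1]^{m\times p}}(P+P')\{|a^T(X\theta+\epsilon)|>R\}.$$

*Then, for every $R\ge1$,*

$$\Delta_{\rm lab}\le C(R/\delta)^\kappa\{\Delta_{\rm obs}+T(R)\}, \tag{5}$$

*where $\kappa$ depends only on $G$, and $C$ only on $G,c_0,B$. In particular, if $T(R)\le Le^{-R/L}$ for some $L\ge1$ and all $R\ge1$, then*

$$\Delta_{\rm lab}\le C'\,\Delta_{\rm obs}\,(1+|\log\Delta_{\rm obs}|)^\kappa,$$

*where $C'$ also depends on $L$ and $\delta$.*

The constants in (5) do not depend on $p$ or on the number of random effects. The cluster distributions may overlap heavily and need not have densities. Under exponential tails, any model on the correct flats that fits the observed data well must therefore fit every cluster almost as well.

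The proof has two parts. Changing an anchor translates the responses of a cluster by a known amount, so a suitable combination of translates cancels all clusters but one. This develops the shift restrictions and determinant argument of Kitamura and Laage (2018). The surviving cluster is convolved with a signed measure whose Fourier transform has zeros. We undo this convolution in total variation, at polynomial cost, by moving into the complex domain around those zeros. See Section S4.

### 4.2 | Nonparametric likelihood clustering

We consider two conditions on the errors.

**(C1)** $\epsilon=\epsilon^\circ+\sigma Z$, where $\sigma>0$ is known and $Z\sim N(0,I_m)$ is independent of $(\tau,\theta,\epsilon^\circ)$.

**(C2)** $m\ge2$, and the laws of $(\tau,\theta,\epsilon+v)$ and $(\tau,\theta,\epsilon)$ are within $B\|v\|_2$ in total variation for every $v$.

Condition (C1) covers Gaussian measurement errors whose cluster-specific variances have a known lower bound. Condition (C2) covers, for example, independent uniform, Laplace or exponential errors.

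Let $d_0=\max_g|\mathcal K_g|$. Under (C1), set $\eta=\sigma$ and $\tilde y_i=y_i$. Under (C2), set $\eta=n^{-1/(\hat d_0+m+2)}$ and $\tilde y_i=y_i+\eta Z_i$, where the $Z_i$ are simulated standard normal vectors and $\hat d_0$ comes from Algorithm 1.

With $\rho_n=n^{-1/2}\log n$ and $R_n=(\log n)^2$, define

$$\hat F_g=\big\{\xi:\ \|\xi\|_\infty\le R_n,\ \ \theta_j=0\text{ for }j\notin\hat{\mathcal S},\ \ |\theta_j-\hat\beta_{gj}|\le\rho_n\text{ for }j\notin\hat{\mathcal K}_g\big\}.$$

Let $\phi_\eta$ be the $N(0,\eta^2I_m)$ density. Choose a probability measure $\hat Q$ on $\bigcup_g\hat F_g$ that maximizes, to within 1, the concave criterion

$$\sum_{i=1}^n\log\int\phi_\eta(\tilde y_i-X_i\theta-\epsilon)\,dQ(\theta,\epsilon).$$

Finally, set

$$\hat f_g(y\mid X)=\int_{\hat F_g}\phi_\eta(y-X\theta-\epsilon)\,d\hat Q,\qquad \hat w_g=\frac{\hat f_g}{\sum_h\hat f_h}.$$

The target of $\hat w_g$ is $w_g=P(\tau=g\mid X,y)$.

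**Theorem 5** (Convergence to the Bayes rule). *Assume (A) and (B1)–(B4) with $k$ and $\delta$ fixed. Suppose that $\log p=o(n)$ and that $E\exp(|\xi_j|/B)\le2$ for all $j$. Run Algorithm 1 with $\omega\to\infty$, $\omega=o(\log n)$ and $\omega^2\log p=o(n)$. Then, with probability tending to one uniformly over these models, and after relabeling,*

$$E_X\sum_g\|\hat f_g(\cdot\mid X)-f_g(\cdot\mid X)\|\le r_n,\qquad r_n=(\log n)^{C}\times\begin{cases}n^{-1/2}&\text{under (C1)},\\ n^{-1/(d_0+m+2)}&\text{under (C2)}.\end{cases}$$

*Here $C$ may also depend on $k,\delta,\sigma$. On the same event, for a new subject, $E\sum_g|\hat w_g-w_g|\le2r_n$, and the rule $\arg\max_g\hat w_g$ exceeds the Bayes misclassification probability by at most $r_n$.*

Under (C1), the rate for the $f_g$ is optimal up to the logarithm. Even observed labels do not give $\pi_g$ at a rate faster than $n^{-1/2}$. We do not claim optimality under (C2), or for the excess misclassification probability. The proof is in Section S5.

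### 4.3 | Necessity of anchors

**Theorem 6** (Logarithmic barrier). *Let $X$ have any law on $[-1,1]^{m\times p}$. Fix a model $P$ with $|\mathcal S|\le k$ and with $\epsilon\sim N(0,\sigma^2I_m)$ independent of $(\tau,\theta)$. Suppose that clusters 1 and 2 have no anchor, and that in each of them $\theta_{\mathcal K_g}$ has a positive continuous density unless $\mathcal K_g$ is empty.*

*Then, for all large $n$, there are models $P_n$ with the same flats and errors such that $dP_n/dP\to1$ uniformly and*

$$\pi_1(P_n)-\pi_1(P)=(\log n)^{-2k-1},$$

*while the total variation distance between the laws of the $n$ observed subjects tends to zero.*

Without an anchor, the proportions cannot be estimated uniformly at any polynomial rate. This holds even when the flats are known and the random effects are arbitrarily close to Gaussian. The proof is in Section S7.

## 5 | CONCLUSION

We have shown that selecting random effects separately in each cluster gives the clusters a meaning that does not depend on normality. Under our conditions, anchors allow selection with a sample size of the same order as in the Gaussian model when the sparsity is bounded. Under exponential tails, they also reduce the cost of missing labels to a logarithmic factor. When a pair has no anchor, a uniform polynomial rate for its proportions requires further distributional assumptions.

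The results have limits. The covariates must be bounded and independent of the latent variables. An anchor must vary between subjects, so a difference in time trend alone is not an anchor. The constants grow quickly with $G$. Algorithm 1 establishes polynomial complexity but has not been evaluated numerically, and we give no running-time bound for the likelihood step.

Three problems remain open: (1) membership probabilities that depend on the anchors; (2) the optimal dependence on $k$ and the best exponent $\kappa$; and (3) binary or count outcomes, on which an anchor no longer acts by translation.

## SUPPORTING INFORMATION

We write $[v]$ for the unit mass at $v$. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients, and let $\|q\|_2^2=Eq(u)^2$.

### S1 | Consequences of the design condition

**Lemma 1.** *Assume (A). Let $u=X^T\tilde a$ with $\tilde a\in\mathcal A$, and let $q(u)$ have degree at most $2G$.*

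*(i) For any set $J$ and indices $l_j$, the law of $X$ dominates $c_0^{|J|}$ times the law obtained by replacing the columns $j\in J$ with independent draws from $\nu_{j,l_j}$.*

*(ii) Let $|J|\le2G$ and regard $q$ as a polynomial in $u_J$. Each coefficient, as a function of the other variables, has $L_2$ norm at most $C\|q\|_2$.*

*(iii) If $q$ involves at most $k$ variables, then $|q|_1\le k^C\|q\|_2$.*

*Proof.* For one column, (i) is condition (A). Replacing a column preserves inequalities between measures, so the general case follows by iteration.

For (ii), draw $x_{j,l}\sim\nu_{j,l}$ independently for $j\in J$ and $0\le l\le2G$. Since $\|\tilde a-a\|_1\le c_0/4$, the nodes $\tilde a^Tx_{j,l}$ lie in $[-2,2]$ and, for each $j$, are at least $c_0/2$ apart. Lagrange interpolation bounds each squared coefficient by $C$ times the sum of $q^2$ over the product grid. By (i), each term of this sum has expectation at most $c_0^{-|J|}\|q\|_2^2$.

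For (iii), apply (ii) with $J$ equal to the support of a monomial of top degree. Its coefficient is a constant, and so has absolute value at most $C\|q\|_2$. The top-degree part of $q$ is therefore bounded by $Ck^{2G}\|q\|_2$. Subtract it and repeat at most $2G$ times. ∎

### S2 | Comparison of moments

**Lemma 2.** *Let $P$ and $P'$ be models on the same coordinates, and let $\delta'\le\delta$. Suppose that $P$ satisfies (B1), (B3) and (B4) with $\delta$, and that $P'$ satisfies (B1)–(B4) with $\delta'$. Suppose that their moments of $\xi$ up to order $2G$ differ by at most $\gamma\le c\,\delta'^{\,2G}$.*

*(i) We have $G_0'\le G_0$, with equality if and only if $P$ satisfies (B2).*

*(ii) In case of equality, after relabeling, $\mathcal J_g=\mathcal J_g'$ and $\mathcal K_g=\mathcal K_g'$. The cluster means and covariances of $\xi$ differ entrywise by at most $C\gamma\delta^{2-2G}\le\delta'/8$, and $|\pi_g-\pi_g'|\le C\gamma\delta^{1-2G}$.*

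*Proof.* By (B1), all first and second cluster moments are bounded. Every polynomial used below thus has degree at most $2G$ and $|\cdot|_1\le C$. Its expectations under $P$ and $P'$ differ by at most $C\gamma$.

For a cluster $g$ of $P$ and a cluster $h$ of $P'$, write $g\to h$ if

$$\mathcal K_g\subset\mathcal K'_h\quad\text{and}\quad|\beta_{gj}-\beta'_{hj}|<\delta'/4\ \text{ for all }j\notin\mathcal K'_h.$$

Define $h\to g$ by exchanging the two models.

Every $g$ points to some $h$. Otherwise, for each $h$ there is $j_h\notin\mathcal K'_h$ such that $j_h\in\mathcal K_g$ or $|\beta_{gj_h}-\beta'_{hj_h}|\ge\delta'/4$. The polynomial $\prod_h(\theta_{j_h}-\beta'_{hj_h})^2$ vanishes almost surely under $P'$. In cluster $g$, the factors with $j_h\notin\mathcal K_g$ are constants, and (B4) applies to the others. Its expectation under $P$ is therefore at least $c_1(\delta'/4)^{2G}$, which is a contradiction for small $c$. In the same way, every $h$ points to some $g$.

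Suppose that $h\to g\to\tilde h$. Then $\mathcal K'_h\subset\mathcal K_g\subset\mathcal K'_{\tilde h}$, and $|\beta'_{hj}-\beta'_{\tilde hj}|<\delta'/2$ outside $\mathcal K'_{\tilde h}$. Conditions (B2) and (B3) for $P'$ force $h=\tilde h$. Choosing one arrow from each $h$ therefore defines an injection, and paired clusters have the same set of random effects. Hence $G'_0\le G_0$.

If $P$ satisfies (B2), the reverse inequality follows by symmetry. Conversely, if $G_0'=G_0$, the pairing is a bijection. At an anchor of $P'$, the corresponding coefficients of $P$ are nonrandom and differ by at least $\delta'/2$. This proves (i).

For (ii), give paired clusters the same label and fix $g$. For $h\ne g$, let $j_h$ be an anchor for $(g,h)$ under $P$. Put

$$q_g(\theta)=\prod_{h\ne g}(\theta_{j_h}-\beta_{hj_h})(\theta_{j_h}-\beta'_{hj_h}).$$

Under both models, $q_g$ vanishes outside cluster $g$. On cluster $g$ it equals a constant $V$ under $P$ and a constant $V'$ under $P'$. Each factor of $V$ and $V'$ has absolute value at least $\delta/2$. Thus $|V|,|V'|\ge(\delta/2)^{2G-2}$.

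Let $M(\xi)$ be a monomial of degree at most two, and let $E_g,E_g'$ denote expectations in cluster $g$. Comparing the expectations of $q_g\,(M-E_gM)$ gives

$$\pi_g'\,|V'|\,|E_g'M-E_gM|\le C\gamma.$$

This yields the bound for means and covariances. That bound is at most $Cc\,\delta'^2\le\delta'/8$, so (B3) gives $\mathcal J_g=\mathcal J_g'$.

Comparing the expectations of $q_g$ gives $|\pi_gV-\pi'_gV'|\le C\gamma$. Corresponding factors of $V$ and $V'$ differ by at most $C\gamma\delta^{2-2G}$. Hence $|V'/V-1|\le C\gamma\delta^{1-2G}$, and the bound for the weights follows. ∎

### S3 | Proof of Theorem 2

For $N$ functions $\varphi_l$ bounded by a constant and any square-integrable $W$, symmetrization gives

$$E\max_{l\le N}|(\mathbb P_n-E)(\varphi_lW)|\le C\sqrt{EW^2\,\log(2N)/n}. \tag{S1}$$

Condition (B1) gives $E(\tilde a^Ty)^{4G}\le Ck^{4G}$.

**Screening.** Let $q^*(u)=E\{(a^Ty)^2\mid X\}$. It is supported on a set $I$ of at most $(k+1)^2$ monomials. By (S1) and Markov's inequality, with probability at least $1-1/(2\omega)$, the polynomial $q^*$ is feasible and

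$$\max_{|\alpha|\le4}|(\mathbb P_n-E)u^\alpha|\le\lambda.$$

On this event, let $q=\hat q-q^*$ and $|q|_w=\sum_\alpha10^{|\alpha|}|q_\alpha|$. Let $s_1$ and $s_2$ be the sums of the absolute linear and quadratic coefficients of $q$. By Lemma 1(ii), each quadratic coefficient has absolute value at most $C\|q\|_2$. The same lemma with $J=\{j\}$, together with $|u_l|\le1$, gives

$$|q_j|\le C\|q\|_2+\sum_{l\ne j}|q_{jl}|.$$

Also $|q_0|\le\|q\|_2+s_1+s_2$. Therefore

$$\sum_{\alpha\in I}10^{|\alpha|}|q_\alpha|\le Ck^2\|q\|_2+s_1+21s_2\le Ck^2\|q\|_2+\tfrac14|q|_w.$$

Since $|\hat q|_w\le|q^*|_w$, the left side is at least $|q|_w/2$. Thus $|q|_1\le Ck^2\|q\|_2$.

Feasibility of both polynomials gives $\mathbb P_nq^2\le2\lambda|q|_1$, so

$$\|q\|_2^2\le2\lambda|q|_1+\lambda|q|_1^2.$$

Under (3), these inequalities imply $|q|_1\le Ck^4\lambda\le k^{C_1}\lambda<c_1\delta^2/2$.

The coefficient of $u_j^2$ in $q^*$ is $E\theta_j^2$. It is zero outside $\mathcal S$, and at least $c_1\delta^2$ on $\mathcal S$ by (B3) and (B4). Hence $\hat{\mathcal S}=\mathcal S$.

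**Moments.** Consider the regressions of Step 2 on the deterministic set $\mathcal S$. Their number is bounded. Let $q$ be the error polynomial of any one of them, and let $\lambda'=\omega k^Cn^{-1/2}$. By (S1) and the normal equations, with probability at least $1-1/(2\omega)$ all of them satisfy

$$\|q\|_2^2\le\lambda'|q|_1+\lambda'|q|_1^2.$$

Lemma 1(iii) and (3) give $|q|_1\le k^C\lambda'$. Each coefficient in (2) is a polynomial of degree at most $2G$ in $\tilde a$, and interpolation on $\mathcal A$ multiplies errors by at most $C$. For large $C_1$, all moments are therefore estimated to within $\gamma_n$.

**Anchors and effects.** We have $\gamma_n\le c\,\delta_n^{2G}$ for large $C_1$, and $\delta_n\le\delta$ by (3). Lemma 2 thus applies to every marginal of the true model and every admissible fit on the same coordinates. No fit has more than $G_0$ clusters.

A set containing one anchor for each pair lies in $\mathcal S$ and has at most $G^2$ elements. The true marginal on this set is admissible, so $\hat G=G_0$.

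By the equality case of Lemma 2(i), the selected set $A$ contains anchors for all pairs. The true marginal on each $A\cup\{j,l\}$ is then admissible, and Lemma 2(ii) applies to every fit in Step 4. The true cluster means on $A$ are at least $\delta$ apart, and all fitted means are within $\delta_n/8$ of them. The matching is therefore correct. Exact selection and (4) follow.

**Computation.** Admissibility depends only on the weights and on the cluster moments up to order $4G$, in at most $G^2+2$ coordinates. By Carathéodory's theorem, each cluster law can be replaced by one with the same moments and a number of atoms bounded in terms of $G$. Admissibility is then a first-order formula of bounded size over the reals. Such formulas can be decided, and a solution found, in polynomial time (Basu *et al.*, 2006). At most $k^C$ of them are needed. ∎

### S4 | Proof of Theorem 4

The next lemma combines averaging over complex circles, as in the proof of the Malgrange–Ehrenpreis theorem (Rudin, 1991, Chapter 8), with the localization used in Wiener's lemma.

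**Lemma 3** (Division in total variation). *Let $\mu=\sum_{i=0}^N\sigma_i[v_i]$ with $N\ge1$ and $\sigma_i=\pm1$. Suppose that the numbers $t_i=a^Tv_i$ satisfy $|t_i|\le L$ for all $i$, and $|t_i-t_0|\ge\delta$ for $i\ge1$, where $\delta\le1$. If a finite signed measure $h$ is carried by $\{y:|a^Ty|\le R\}$ with $R\ge1$, then*

$$\|h\|\le C(R/\delta)^{N(N+1)(2N+3)}\,\|\mu*h\|,$$

*where $C$ depends only on $N$ and $L$.*

*Proof.* Constants in this proof depend only on $N$ and $L$. For $s\in\mathbb C$ and $z$ in the torus $\mathbb T^{N+1}$, put

$$\psi_s(z)=\sum_{i=0}^N\sigma_iz_ie^{st_i}.$$

*Step 1: a circle on which $\psi_s(z)$ is not small.* Fix $z$. Applying $\prod_{i\ge1}(\partial_s-t_i)$ at $s=0$ gives a number of modulus at least $\delta^N$. So the degree-$N$ Taylor polynomial $\Pi$ of $s\mapsto\psi_s(z)$ has a coefficient of modulus at least $c\delta^N$.

Write $\Pi(s)=b\prod_l(s-s_l)$, with at most $N$ roots. Then

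$$|b|\prod_l(1+|s_l|)\ge c\delta^N.$$

Let $\rho=c'\delta^N/R\le1$. There is $r\in[\rho/2,\rho]$ at distance at least $\rho/(8N)$ from every $|s_l|$, because the excluded radii have total length at most $\rho/4$. For $|s|=r$, considering $|s_l|\le3$ and $|s_l|>3$ separately gives

$$|s-s_l|\ge(1+|s_l|)\,\rho/(32N).$$

Thus $|\Pi(s)|\ge c\delta^N\rho^N$ on this circle. The Taylor remainder is at most $C\rho^{N+1}$. For small $c'$ we obtain

$$|\psi_s(z)|\ge2\zeta\quad\text{for }|s|=r,\qquad\text{where }\zeta=c''\delta^N\rho^N\le1.$$

The function $\psi_s$ is Lipschitz in $z$, uniformly for $|s|\le1$. Hence $|\psi_s(z')|\ge\zeta$ on the same circle for all $z'$ within $c\zeta$ of $z$.

*Step 2: localization.* Take a smooth partition of unity $\{\chi_\alpha\}$ on $\mathbb T^{N+1}$ with at most $C\zeta^{-N-1}$ members. Each $\chi_\alpha$ is supported within $c\zeta$ of a point $z_\alpha$, and its derivatives of order $l\le N+1$ are bounded by $C\zeta^{-l}$. Let $r_\alpha$ be the radius that Step 1 gives at $z_\alpha$.

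For $|s|=r_\alpha$, the function $\chi_\alpha/\psi_s$, extended by zero, is smooth. Its derivatives up to order $N+1$ are bounded by $C\zeta^{-N-2}$. By Cauchy–Schwarz and Parseval, the sum of its absolute Fourier coefficients is at most $C\zeta^{-N-2}$.

*Step 3: transfer to measures.* For an absolutely convergent Fourier series $F(z)=\sum_{l\in\mathbb Z^{N+1}}F_lz^l$, define

$$\Lambda(F)=\sum_lF_l\Big[\sum_il_iv_i\Big].$$

The map $\Lambda$ takes products to convolutions, and $\|\Lambda(F)\|\le\sum_l|F_l|$.

Let $h_s(dy)=e^{s\,a^Ty}h(dy)$. The average of $h_s$ over any circle centered at zero is $h$. Moreover,

$$\Lambda(\psi_s)*h_s=(\mu*h)_s,$$

and for $|s|\le\rho$,

$$\|(\mu*h)_s\|\le e^{\rho(R+L)}\|\mu*h\|\le C\|\mu*h\|.$$

Consequently,

$$h=\sum_\alpha\operatorname*{avg}_{|s|=r_\alpha}\Lambda(\chi_\alpha)*h_s=\sum_\alpha\operatorname*{avg}_{|s|=r_\alpha}\Lambda(\chi_\alpha/\psi_s)*(\mu*h)_s .$$

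Taking norms gives $\|h\|\le C\zeta^{-2N-3}\|\mu*h\|$. Since $\zeta\ge c(\delta/R)^{N(N+1)}$, the lemma follows. ∎

*Proof of Theorem 4.* The case of one flat is trivial. Otherwise put

$$h_g(X)=f_g(\cdot\mid X)-f_g'(\cdot\mid X),\qquad h(X)=\sum_gh_g(X).$$

These measures are defined for every matrix $X$. If $j\notin\mathcal K_g$, adding $x$ to column $j$ convolves $h_g(X)$ with $[\beta_{gj}x]$. It suffices to bound $E\|h_1(X)\|$.

For each $g\ne1$, choose an anchor $j_g$ for the pair $(1,g)$, and let $J$ be the set of these anchors. For $j\in J$, put $b_{j,0}=\beta_{1j}$. Let $b_{j,1},\dots,b_{j,r_j}$ be the distinct values of $\beta_{gj}$ among the $g$ with $j_g=j$. By (B3), the numbers $b_{j,0},\dots,b_{j,r_j}$ are at least $\delta$ apart. Also $\sum_jr_j\le G-1$.

Draw $x_{j,l}\sim\nu_{j,l}$ for $0\le l\le r_j$, independently of each other and of $X$. In the commutative algebra of measures under convolution, consider the matrix

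$$\big([b_{j,s}x_{j,l}]\big)_{0\le s,l\le r_j}.$$

Let $\mu_j$ be its determinant, and let $c_{j,l}$ be the cofactor of entry $(0,l)$. Cofactor expansion gives

$$\sum_lc_{j,l}*[b_{j,s}x_{j,l}]=\begin{cases}\mu_j,&s=0,\\0,&s\ge1.\end{cases} \tag{S2}$$

For $\mathbf l=(l_j)_{j\in J}$, let $X^{\mathbf l}$ be $X$ with each column $j\in J$ replaced by $x_{j,l_j}$. Let $X^\circ$ be $X$ with these columns set to zero. Write $c_{\mathbf l}$ for the convolution of the $c_{j,l_j}$, and $\mu$ for the convolution of the $\mu_j$. We claim that

$$\sum_{\mathbf l}c_{\mathbf l}*h(X^{\mathbf l})=\mu*h_1(X^\circ). \tag{S3}$$

For $g\ne1$, sum first over $l_{j_g}$ with the other indices fixed. The contribution of $h_g$ vanishes by (S2), whether or not the other columns have random effects in cluster $g$. For $g=1$, every column in $J$ acts by translation, and (S2) gives the right side. This proves (S3).

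Expanding the determinants writes $\mu$ as a sum of signed unit masses, whose number is bounded in terms of $G$. They are indexed by permutations $(\varpi_j)_{j\in J}$, and their locations $v$ satisfy

$$a^Tv=\sum_{j\in J}\sum_{s=0}^{r_j}b_{j,s}\,a^Tx_{j,\varpi_j(s)}.$$

This sum is largest when every $\varpi_j$ matches the two lists in increasing order. Any other choice has an inversion, and removing that inversion increases the sum by at least $c_0\delta$. Thus Lemma 3 applies to $\mu$ with gap $c_0\delta$.

The part of $h_1(X^\circ)$ outside $\{|a^Ty|\le R\}$ has norm at most $T(R)$. Apply Lemma 3 to the remaining part. Since $\|\mu\|$ and $\|c_{\mathbf l}\|$ are bounded, (S3) gives

$$\|h_1(X)\|=\|h_1(X^\circ)\|\le C(R/\delta)^\kappa\Big\{\sum_{\mathbf l}\|h(X^{\mathbf l})\|+T(R)\Big\}.$$

By Lemma 1(i), $E\|h(X^{\mathbf l})\|\le c_0^{-G}\Delta_{\rm obs}$. This proves (5).

For the last assertion, take $R=L(1+|\log\Delta_{\rm obs}|)$, or let $R\to\infty$ if $\Delta_{\rm obs}=0$. ∎

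### S5 | Proof of Theorem 5

The entropy and likelihood steps follow Ghosal and van der Vaart (2001), Zhang (2009), and Jiang and Guntuboyina (2021). Constants here may depend on $k,\delta,\sigma$.

By Theorem 2, with probability tending to one the selection is exact and $\|\hat\beta_g-\beta_g\|_{\max}\le\rho_n$. On this event $\eta$ takes a deterministic value, and the sets $\hat F_g$ are disjoint for large $n$. Their union lies in the deterministic set

$$U=\bigcup_g\big\{\xi:\|\xi\|_\infty\le R_n,\ \ \theta_j=0\text{ for }j\notin\mathcal S,\ \ |\theta_j-\beta_{gj}|\le2\rho_n\text{ for }j\notin\mathcal K_g\big\}.$$

Under (C2), put $\epsilon^\circ=\epsilon$. Under (C1), Jensen's inequality shows that $\epsilon^\circ$ satisfies the same exponential moment bound as $\epsilon$.

Define a model $P^*$ by conditioning $(\tau,\theta,\epsilon^\circ)$ on $\|(\theta,\epsilon^\circ)\|_\infty\le R_n$ and adding $\eta Z$ to the error. The conditioning removes probability $o(n^{-2})$. We may therefore treat the pairs $(X_i,\tilde y_i)$ as a sample from $P^*$. Its conditional density $f^*$ is feasible in the likelihood problem.

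**Entropy.** Let $\mathcal F$ be the class of densities $\int\phi_\eta(y-X\theta-\epsilon)\,dQ$ with $Q$ carried by $U$. Since $\rho_n\le\eta$ for large $n$, the set $U$ is covered by $C(R_n/\eta)^{d_0+m}$ disjoint cubes of side $\eta$.

Let $L=\lceil\log n\rceil$. Derivatives of order $L$ of $\phi_1$ in a unit direction are bounded by $C\sqrt{L!}$. On each cube, uniformly in $(X,y)$, the kernel is therefore within

$$\eta^{-m}C^L/\sqrt{L!}\le n^{-4}$$

of a polynomial in $\xi$ of degree less than $L$.

By Carathéodory's theorem, $Q$ can be replaced by a measure with the same moments of degree less than $L$ on every cube and at most $\eta^{-d_0-m}(\log n)^C$ atoms. Round the atoms and weights to a mesh $n^{-C}$. It follows that $\mathcal F$ has a supremum-norm $n^{-3}$-net of size at most $e^H$, where

$$H=\eta^{-d_0-m}(\log n)^C\to\infty.$$

**Likelihood.** With probability tending to one, all $\tilde y_i$ lie in $W=[-CR_n,CR_n]^m$. Call $f\in\mathcal F$ distant if

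$$E_X\int(\sqrt f-\sqrt{f^*})^2\,dy\ge4H/n.$$

Cover the distant densities by at most $e^H$ balls of radius $2n^{-3}$ with distant centers $f_l$. For each center,

$$E\big\{(f_l+2n^{-3})\mathbf 1_W/f^*\big\}^{1/2}\le1-2H/n+\{2n^{-3}\operatorname{vol}(W)\}^{1/2}.$$

Apply Markov's inequality to the product over subjects, and take a union bound. The probability that some distant density has log likelihood at least that of $f^*$ minus 1 is at most $Ce^{-H}+o(1)$. Hence, with probability tending to one,

$$E_X\Big\|\sum_g\hat f_g-f^*\Big\|\le4\sqrt{H/n}.$$

**Demixing.** Move the mass of $\hat Q$ on $\hat F_g$ to the true flat by resetting $\theta_j=\beta_{gj}$ for $j\notin\mathcal K_g$. This changes the $\hat f_g$ by at most $C\rho_n/\eta$ in total variation.

Apply Theorem 4 to the resulting model and $P^*$, with $R=(k+2)R_n$. The Gaussian tail gives $T(R)=o(n^{-2})$. The labeled distance between $P^*$ and $P$ is $o(n^{-2})$ under (C1), and at most $C\eta$ under (C2). Therefore

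$$E_X\sum_g\|\hat f_g-f_g\|\le(\log n)^C\big\{\eta^{-(d_0+m)/2}n^{-1/2}+\rho_n/\eta\big\}+C\eta\,\mathbf 1_{\rm(C2)}.$$

Under (C1), $\eta$ is constant. Under (C2), the first term in braces equals $\eta$, and $m\ge2$ gives $\rho_n/\eta\le\eta\log n$. This proves both rates.

Finally, let $f=\sum_gf_g$ and $\hat g=\arg\max_g\hat f_g$. Pointwise,

$$f\sum_g|\hat w_g-w_g|\le2\sum_g|\hat f_g-f_g|,\qquad \max_gf_g-f_{\hat g}\le\sum_g|\hat f_g-f_g|.$$

Integration gives the remaining assertions. ∎

### S6 | Proof of Theorem 1

**(a)** Both models satisfy (B1)–(B4) for suitable constants. By (2), Lemma 1(iii) and interpolation on $\mathcal A$, their moments of $\xi$ agree up to order $2G$. Lemma 2 with $\gamma=0$ shows that they have the same flats and the same $G_0,\pi_g,\beta_g,D_g$.

The left side of (S3) vanishes almost surely by Lemma 1(i), so $\mu*h_1(X^\circ)=0$. The Fourier transform of $\mu$ is analytic and not identically zero. The continuous Fourier transform of $h_1(X^\circ)$ thus vanishes on a dense set, and hence everywhere. So $h_1(X)=0$ almost surely, and the same argument applies to every cluster.

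**(b)** Let $z_g$ and $\pi_g$ be the nodes and weights of the $G$-point Gaussian quadrature for the uniform law $\mathcal U$ on $[-1,1]$. The measure $\mathcal U-\sum_g\pi_g[z_g]$ annihilates polynomials of degree less than $2G$. It therefore equals $K^{(2G)}$ for a function $K$ supported on $[-1,1]$ whose derivatives of order less than $2G$ are bounded.

Let $\ell(\epsilon)$ be a product of logistic densities with scale $s\ge1$. Its derivatives of order $r\le2G$ are bounded in absolute value by $Cs^{-r}\ell$. Define

$$\mathcal L=\prod_{l=1}^{2G}(\partial_\theta-x_l^T\nabla_\epsilon).$$

In the sense of distributions,

$$\mathcal L(K\ell)=\Big(\mathcal U-\sum_g\pi_g[z_g]\Big)\otimes\ell+\Psi.$$

The function $\Psi$ is supported on $|\theta|\le1$, satisfies $|\Psi|\le C\ell/s$, and integrates to zero in $\epsilon$.

For large $s$, the measure $\mathcal U\otimes\ell+\Psi$ is a probability law with exponential tails and a uniform slope. Take it as the one-cluster model, and take $\sum_g\pi_g[z_g]\otimes\ell$ as the $G$-cluster model.

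Their difference is $\mathcal L(K\ell)$. The $l$th factor of $\mathcal L$ annihilates $\exp\{\mathrm i\,t^T(x_l\theta+\epsilon)\}$ for every $t$. Integration by parts shows that the characteristic functions of $y$ agree at each $x_l$. ∎

### S7 | Proofs of Theorems 3 and 6

*Proof of Theorem 3.* It suffices to treat the two terms separately. Throughout, $\epsilon\sim N(0,I_m)$ is independent of $(\tau,\theta)$. Put $s=C_2\delta$, where $C_2$ depends only on $G$ and is large enough for (B3) and (B4) to hold below.

For the first term, let $P_j$ have one cluster, with $\theta_j\sim N(0,s^2)$ and all other coefficients zero. Given $X$, the Kullback–Leibler divergence of the law of $y$ from $N(0,I_m)$ is

$$\{v-\log(1+v)\}/2\le m^2s^4/4,\qquad v=s^2\|X_{\cdot j}\|_2^2.$$

By Fano's inequality, the probability of misidentifying $j$ is at least $1-(Cn\delta^4+\log2)/\log p$ for some $j$. This is at least $1/4$ when $p\ge4$ and $n\le c\delta^{-4}\log p$.

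For $G=1$, the second term is absorbed by the first. For $G\ge2$, let $Z\sim N(0,1)$ and let $Z_G$ have its $G$-point Gaussian quadrature law. Compare one cluster with $\theta_1=sZ$ against $G$ clusters with $\theta_1=sZ_G$. All other coefficients are zero. Both models satisfy (B1)–(B4).

Given $X$, put $v=s\|X_{\cdot1}\|_2$. The projection of $y$ on the first column is sufficient. It is distributed as $vZ$ or $vZ_G$ plus an independent standard normal variable. The first of these densities is at least $(1+v^2)^{-1/2}$ times the standard normal density. Expansion in Hermite polynomials therefore gives

$$\chi^2\le\sqrt{1+v^2}\sum_{r\ge2G}\frac{v^{2r}(EZ_G^r-EZ^r)^2}{r!}\le C\delta^{4G}.$$

Here we used that $(EZ^r)^2\le r!$, that $Z_G$ is bounded, and that $\delta$ is small. For $n\le c\delta^{-4G}$, the two error probabilities of any test sum to at least $1/2$. ∎

*Proof of Theorem 6.* Since there is no anchor, we can choose $\theta^*\in F_1\cap F_2$. For $g=1,2$, let $\mathcal U_g$ be the uniform law on $\{\theta\in F_g:\|\theta-\theta^*\|_\infty\le1\}$.

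Let $L=\lceil\log n\rceil$, and let $\mathsf P_l$ be the Legendre polynomials. Put

$$K_L(t)=\sum_{l=0}^L(2l+1)\mathsf P_l(0)\mathsf P_l(t),\qquad \psi_g(\theta)=\prod_{j\in\mathcal K_g}K_L(\theta_j-\theta_j^*).$$

Then $|\psi_g|\le(L+1)^{2k}$ on the support of $\mathcal U_g$. By orthogonality, $\int q\,\psi_g\,d\mathcal U_g=q(\theta^*)$ for every polynomial $q$ of degree at most $L$.

Let $w=(\log n)^{-2k-1}$. Define $P_n$ by adding $w\psi_1\mathcal U_1$ to $P(\tau=1,\theta\in\cdot)$ and subtracting $w\psi_2\mathcal U_2$ from $P(\tau=2,\theta\in\cdot)$. The errors remain independent and Gaussian.

The original densities are bounded below on the two cubes, and $w(L+1)^{2k}\to0$. So $P_n$ is a model for large $n$, the ratio $dP_n/dP$ tends to 1 uniformly, and $\pi_1$ increases by exactly $w$.

The change in the law of $\theta$ has bounded total variation and annihilates polynomials of degree at most $L$. Expand $\phi_\sigma(y-X\theta)$ about $\theta^*$ to degree $L$. The remainder is controlled by

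$$\int|\partial_v^{L+1}\phi_\sigma|\le\sqrt{(L+1)!}\,(\|v\|_2/\sigma)^{L+1},\qquad\|X(\theta-\theta^*)\|_2\le k\sqrt m.$$

With $C$ depending on $k,m,\sigma$, we obtain

$$\Delta_{\rm obs}\le C^{L+1}/\sqrt{(L+1)!}=o(1/n).$$

The distance between the laws of the two samples is at most $n\Delta_{\rm obs}$, which tends to zero. ∎
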